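# Buy-at-Bulk Network Design for k of h Pairs: an h^{3/20+ε}-Approximation and an h^{1/7−ε} Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-uniform buy-at-bulk network design in undirected graphs with edge costs, when only $k$ of the $h$ given pairs have to be connected. For every fixed $\epsilon>0$ and arbitrary demands, we give a randomized $O(h^{3/20+\epsilon})$-approximation. The best previous exponent of $h$ that we know of is $1/4$, even for the special case of Steiner $k$-forest. If connecting $k/2$ pairs is allowed and $k=\Theta(h^{4/7})$, our ratio is $O(h^{1/7+\epsilon})$.

We also construct random instances of Steiner $k$-forest with a cost gap of $h^{1/7-\epsilon}$ that polynomials of degree $h^{\Omega(1)}$ cannot detect. In terms of the number $n$ of vertices, the construction gives a gap of $n^{0.187}$. This exceeds the ratio $O(n^{0.172})$ known for Smallest $k$-Edge Subgraph. These lower bounds concern low-degree tests and are not NP-hardness results.

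## 1 Introduction

In buy-at-bulk network design, capacity on a link becomes cheaper per unit as more of it is bought. In the non-uniform problem each link has its own monotone sub-additive price function. Up to a constant factor this is equivalent to the following two-cost model [5], which we use throughout.

The input is an undirected graph $G=(V,E)$, a fixed cost $c_e\ge0$ and a length $\ell_e\ge0$ for each edge, and $h$ pairs $s_it_i$ with demands $d_i>0$. Pairs may repeat. Connecting a set $S$ of pairs with the edges $E'\subseteq E$ costs

$$c(E')+\sum_{i\in S}d_i\cdot\ell_{E'}(s_i,t_i),$$

where $\ell_{E'}$ is the distance using only $E'$. In MC-BB all pairs must be connected. In $k$-MC-BB we may choose any $k$ of them, and OPT denotes the least cost of doing so. With all lengths zero, this is the Steiner $k$-forest problem.

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [5] obtained a poly-logarithmic ratio for MC-BB by repeatedly buying junction trees of low density. They pointed out why the method fails for $k$-MC-BB: a tree of low density may serve far more than $k$ pairs. They also noted, following [14], that a poly-logarithmic ratio would be a major advance for dense subgraph problems. Indeed, Steiner $k$-forest on a star with unit costs is Smallest $k$-Edge Subgraph (S$k$ES).

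Two questions remain. How much must one pay to limit the number of pairs? And is S$k$ES the whole reason for that price? We place the exponent in a narrow range, with the lower end established for low-degree tests, and we give evidence that the second answer is no.

**Theorem 1.1** *For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm for $k$-MC-BB that with high probability has approximation ratio $O(h^{3/20+\epsilon})$.*

The ratio depends on neither the demands nor the size of the graph. Gupta et al. [12, Theorem 9] showed that ratio $\alpha$ for Steiner $k$-forest gives ratio $O(\alpha\log^2m)$ for Dial-a-Ride with $m$ requests. Hence we obtain the following.

**Corollary 1.2** *For every fixed $\epsilon>0$, non-preemptive metric Dial-a-Ride with one capacitated vehicle and $m$ unit-size requests has a randomized $O(m^{3/20+\epsilon})$-approximation.*

The next two theorems have matching exponents at $k=h^{4/7}$.

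**Theorem 1.3** *For every fixed $\epsilon>0$ there is a randomized polynomial time algorithm that with high probability connects at least $k/2$ pairs at cost $O(h^\epsilon\max\{k^{1/4},(h/k)^{1/3}\})\cdot\mathrm{OPT}$.*

Let $\mathbb P$ and $\mathbb Q$ be distributions on instances with a common vertex set. Call them *$D$-indistinguishable* if every polynomial $\Phi$ of degree at most $D$ in the adjacency matrices of the graph and the demand graph satisfies

$$|\mathbf E_{\mathbb P}\Phi-\mathbf E_{\mathbb Q}\Phi|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}\Phi}.$$

In our instances the cost of every possible edge is fixed in advance.

**Theorem 1.4** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for infinitely many $h$. There are an integer $k\in[h^{4/7-\epsilon},h^{4/7}]$ and $h^\delta$-indistinguishable distributions $\mathbb P,\mathbb Q$ on Steiner $k$-forest instances on trees for which, with high probability:*

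1. *the instance has $\Theta(h)$ pairs;*
2. *under $\mathbb P$, some $k$ pairs can be connected at cost $O(1)$;*
3. *under $\mathbb Q$, connecting any $k/2$ pairs costs at least $h^{1/7-\epsilon}$.*

*With other parameters, the construction gives $n^{\Omega(1)}$-indistinguishable distributions on $n$-vertex trees for which the two costs are $O(1)$ and at least $n^{0.187}$.*

**Related Work:** The problem $k$-MC-BB appears in [15]. For MC-BB, Gholami and Hajiaghayi [11] recently obtained ratio $O(\log h)$.

Steiner $k$-forest was introduced by Hajiaghayi and Jain [14]. Its ratio went from $\tilde O(n^{2/3})$ [18] to $O(\min\{\sqrt n,\sqrt k\})$ [12], and recently to $n^{0.3+\epsilon}$ by Chlamtáč [6] and $\tilde O(n^{1/4})$ by Zhao and Xiao [20]. In terms of $h$, exponent $1/4$ follows from [20]. Up to $\epsilon$ it also follows from a tree embedding and the Minimum $k$-Union algorithm of Chlamtáč, Dinitz and Makarychev [8]. Theorem 1.1 improves on $\tilde O(n^{1/4})$ when $h\le n^{5/3-\Omega(1)}$, but not for denser demand graphs. For Dial-a-Ride, a ratio of $O(m^{1/4}\log^{1/2}m)$ is given in [19].

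The log-density method of Bhaskara et al. [3] gives ratio $O(n^{3-2\sqrt2+\epsilon})$ for S$k$ES [7], where $3-2\sqrt2<0.172$. Theorem 1.4 suggests that this ratio does not extend to Steiner $k$-forest. Low-degree tests [16] are a standard source of evidence for the hardness of planted problems. Dhawan, Mao and Wein [10] analyzed them for planted dense subgraphs.

### 1.1 Overview of Algorithmic Ideas

We first replace the network by two trees of constant depth, one clustering the sources and one the sinks. The task becomes to choose about $k$ pairs that meet few clusters at every level.

Order the pairs by each tree and cut both orders into intervals. This produces a grid. Inside one cell, the coarse levels have so few clusters that we can buy all of them. For the other levels we collect small sets of low density in that cell. A finer grid pays for more levels, but it makes low density harder to obtain.

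To find the small sets we grow a neighborhood from a single pair, as in the caterpillar algorithms of [3, 7, 8]. Buying the clusters of high degree outright is also an idea of [8]. Our new step is to choose the grid according to the current neighborhood. If the neighborhood yields no set of low density, the grid identifies a level along which it can be enlarged to capture many more optimal pairs, with a controlled number of other pairs. We show that this cannot continue beyond seven operations.

For the lower bound we replace each vertex of a random bipartite graph by many terminals and scatter them independently over a tree. The leaf costs force a solution to use many terminals of each chosen vertex on one side. These terminals then spread over the upper levels of the tree.

**Organization:** Section 2 defines the two-tree problem, and Section 3 reduces $k$-MC-BB to it. Section 4 gives the algorithm. Section 5 proves Theorem 1.4. We close with open problems.

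## 2 Preliminaries

The parameters $H$ and $\epsilon\in(0,1)$ are constants, and $O(\cdot)$ may depend on them. We write $\log$ for $\log_2$ and $z_+$ for $\max\{z,0\}$. We assume that $h$ is large, since for bounded $h$ it suffices to route the $k$ individually cheapest pairs separately.

A *two-tree instance* has a ground set $\Omega$ of size at most $h$ and two chains of partitions of $\Omega$, the *left* and the *right* side. Each chain has at most $H+1$ partitions. It starts with the trivial partition, and each partition refines the previous one.

The partitions are called *levels* and their classes are called *nodes*. A level is *below* the earlier levels of its side. The last levels of the two sides are $Z_L$ and $Z_R$. For a level $V$, let $N_V(S)$ be the number of its nodes that meet $S$.

The instance also has a target $k$ and a budget $q_V\ge1$ for each level, with $q_V=1$ for the trivial levels. A *witness* is a set $\Omega^*$ of $k$ elements with $N_V(\Omega^*)\le q_V$ for all $V$.

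Call $S$ *uniform* if, at each level, its nonempty intersections with nodes have sizes within a factor $K$ of each other. Here $K=(\log h)^{O(H)}$ is given by the next proposition, a simple form of the decomposition in [1].

**Proposition 2.1** *Every $S\subseteq\Omega$ can be partitioned in polynomial time into at most $K$ uniform sets.*

**Proof.** Let $L=2H+2$ and $M=(1+\log h)^L$. Group the elements by the values $\lfloor\log|v\cap S|\rfloor$ of their nodes $v$ at all levels. The largest group $S'$ has at least $|S|/M$ elements. At level $V$, each node meeting $S'$ has between $m_V$ and $2m_V$ elements of $S$, for some $m_V$. So there are at most $|S|/m_V$ such nodes.

While some node of some level $V$ has a positive number of elements of $S'$ smaller than $m_V/(2LM)$, delete these elements. At most $|S|/(2M)$ elements are deleted. The remaining set is uniform with factor $4LM$ and has size at least $|S|/(2M)$. Remove it from $S$ and repeat. This takes $O(M\log h)$ rounds. □

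We call the resulting sets the *parts* of $S$.

## 3 A two-tree lemma for arbitrary demands

The following lemma plays the role of a partial tree embedding for length-constrained paths [13]. Its proof combines random partitions [4, 17], the counting of successive minima [9], and the greedy spanner [2]. Centers at geometric cost scales joined by a spanner also appear in [11].

**Lemma 3.1** *Given an instance of $k$-MC-BB and a positive $B\ge\mathrm{OPT}$, one can construct in randomized polynomial time $H+1$ two-tree instances. Their ground sets are sets of pairs, their target is $k'=\lceil k/(4^{H+1}(H+1))\rceil$, and they have these properties:*

1. *With probability $\Omega(1)$, one of them has a witness.*
2. *Let $\beta\ge1$, and let $S$ be a set of at most $k$ elements of one of them, with $N_V(S)\le\beta q_V$ for all $V$. Then $S$ can be connected in polynomial time at cost $O(\beta h^{1/H}\log^2h)\cdot B$.*

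**Proof.** Put $w_j=Bh^{-j/H}$ for $0\le j\le H$, and $L_i=2B/(kd_i)$. Number the pairs so that $L_1\le\dots\le L_h$. Let $\mathrm{dist}_{i,j}$ be the distance under the edge weights $c_e/w_j+\ell_e/L_i$.

The *class* of pair $i$ is the largest $j$ with $\mathrm{dist}_{i,j}(s_i,t_i)\le2$. Pairs with no such $j$ are discarded. Each class $r$ is the ground set of one instance, with nontrivial levels $j=r+1,\dots,H$. We describe the left side. The right side is built independently from the sinks.

Define a graph $\Gamma_j$ on the class by joining $i'<i$ when $\mathrm{dist}_{i,j}(s_i,s_{i'})\le4$. Note that $\Gamma_j\subseteq\Gamma_{j'}$ for $j'\le j$. For $z\le i$, let $\mathrm{Ball}_{i,j}(z,t)$ be the ball of radius $t$ around $z$ in the subgraph of $\Gamma_j$ induced by the indices at most $i$.

Let $m=\lceil\log h\rceil$. Independently for each $j$, choose a random order of the class and a uniform $t_j\in\{0,2,\dots,2m-2\}$. The *center* $z_j(i)$ is the first element of $\mathrm{Ball}_{i,j}(i,t_j)$ in this order. Two pairs lie in the same node of level $j$ if their centers $z_{r+1},\dots,z_j$ all agree. The budget of level $j$ is $q_j=Ch^{j/H}\log h$, for a large constant $C$.

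*Property 1.* Let $P_i$ be the route of pair $i$ in an optimum solution. At least $k/2$ of its pairs have $\ell(P_i)\le L_i$, and none of these is discarded. So some class $r$ contains a set $O$ of at least $k/(2H+2)$ of them. For $i\in O$ and $j>r$, the definition of the class gives $c(P_i)>w_j$.

Fix $j>r$. Scan $O$ in increasing order and greedily choose a maximal independent set $I_j$ of $\Gamma_j[O]$. Each $i\in O$ is then equal or adjacent to some $z\in I_j$ with $z\le i$.

For $z\in I_j$, take the shortest initial segment of $P_z$ of cost greater than $w_j$, directed away from $s_z$. If two such segments shared a directed edge, the walk between their sources through its tail would make the pairs adjacent in $\Gamma_j$. So every edge lies in at most two segments, and $|I_j|\le2B/w_j=2h^{j/H}$.

Call $i$ *padded* at level $j$ if $z_j(i)$ is also first in $\mathrm{Ball}_{i,j}(i,t_j+2)$. By the AM–GM inequality, this has probability

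$$\frac1m\sum_{t=0}^{m-1}\frac{|\mathrm{Ball}_{i,j}(i,2t)|}{|\mathrm{Ball}_{i,j}(i,2t+2)|}\ge h^{-1/m}\ge\frac12 .$$

Thus, with probability at least $4^{-H}/2$, at least a $4^{-H}/2$ fraction of $O$ is padded at all levels of both sides.

Let $i$ be such a pair, and let $z\in I_j$ be as above. For $r<j'\le j$,

$$\mathrm{Ball}_{i,j'}(i,t_{j'})\subseteq\mathrm{Ball}_{i,j'}(z,t_{j'}+1)\subseteq\mathrm{Ball}_{i,j'}(i,t_{j'}+2).$$

So $z_{j'}(i)$ is the first element of the middle ball. For fixed $z$ and $j'$, the middle ball only grows with $i$. The number of changes of its first element is therefore bounded by the number of records of a random permutation. This is a sum of independent indicators with mean at most $1+\ln h$.

With high probability all these numbers are $O(\log h)$. Each $z\in I_j$ then accounts for $O(H\log h)$ nodes of level $j$, so the padded pairs contain a witness.

*Property 2.* Every pair $i$ of class $r$ has a *direct path* of cost at most $2w_r$ and length at most $2L_i$. If $r=H$, the direct paths of $S$ give total cost $O(B)$. Assume $r<H$.

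The source $s_i$ reaches the source of $z_j(i)$ by a walk of cost $O(w_j\log h)$ and length $O(L_i\log h)$. For each node meeting $S$, let its *leader* be its least index in $S$. We buy two kinds of walks:

- from each $i\in S$ to the leader of its level-$H$ node, through their common center;
- for $j\ge r+2$, from each leader at level $j$ to the leader of the parent node, through their common center at level $j-1$.

We do the same for the sinks. The fixed cost is

$$O(\log h)\Big(kw_H+\sum_j\beta q_jw_{j-1}\Big)=O(\beta h^{1/H}\log^2h)B.$$

Each endpoint of $i\in S$ is now within length $O(L_i\log h)$ of the corresponding leader at level $r+1$.

Next build an auxiliary graph on the left and right nodes of level $r+1$ that meet $S$. Scan $S$ in increasing order. If the two nodes of $i$ are more than $2\log(2h)+2$ hops apart, join them and buy the direct path of $i$. By its girth, this graph has at most twice as many edges as vertices. So these paths cost $O(\beta q_{r+1}w_r)$, which is within the bound.

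Pair $i$ can now be routed through $O(\log h)$ direct paths of pairs $i'\le i$, with total length $O(L_i\log^2h)$. Since $\sum_{i\in S}d_iL_i\le2B$, the lemma follows. □

## 4 Approximation Algorithm for k-MC-BB

The main step is the following theorem on two-tree instances.

**Theorem 4.1** *Let $h^{1/7}\le\rho\le h$. Suppose that a two-tree instance has a witness and satisfies one of the conditions*

$$\text{(A)}\quad|\Omega|\le\rho^{20/3},\qquad\qquad\text{(B)}\quad k\le\rho^4\ \text{ and }\ |\Omega|/k\le\rho^3 .$$

*Then in polynomial time one can find $S$ with $k\rho^{-2\epsilon}\le|S|\le k$ and $N_V(S)\le\rho^{1+2\epsilon}q_V$ for all $V$.*

**Proof of Theorems 1.1 and 1.3.** The case $\mathrm{OPT}=0$ is checked directly. Otherwise we try all relevant powers of two, so we may assume $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

Suppose $k_0$ more pairs are needed. The optimum still contains $k_0$ unselected pairs. Apply Lemma 3.1 to the unselected pairs $O(\log h)$ times, and apply Theorem 4.1 with $\rho=h^{3/20}$ to each resulting instance. With high probability we connect $\Omega(k_0\rho^{-2\epsilon})$ new pairs at cost $O(\rho^{1+2\epsilon}h^{1/H}\log^2h)B$.

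We finish after $O(\rho^{2\epsilon}\log h)$ iterations. Taking $H=\lceil1/\epsilon\rceil$ and rescaling $\epsilon$ proves Theorem 1.1.

For Theorem 1.3, stop once $k/2$ pairs are connected. All targets are then $\Theta(k)$, so (B) holds with $\rho=\Theta(\max\{k^{1/4},(h/k)^{1/3}\})$. □

### 4.1 The approximation algorithm

**Preprocessing.** An output can be checked, so we may guess a constant number of integers. Repeat the following steps while one applies.

- If $k\le\rho$, return any $k$ elements.
- Delete any nontrivial level with $q_V\ge k/\rho$. Every set of at most $k$ elements meets the required bound at that level.
- Call the intersection of a node of $Z_L$ and a node of $Z_R$ a *block*. If some block has several elements, guess a power of two $m$ such that the blocks whose number of witness elements lies in $[m,2m)$ hold a $1/(1+\log h)$ fraction of the witness. Guess the number of these blocks and make it the new target. The new ground set consists of all blocks of size at least $m$. A solution lifts by taking $m$ elements of each chosen block.

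The third step can recur only after a level is deleted, so there are $O(H)$ steps. Finally replace the witness by its largest part, and guess its size and its numbers of nodes.

These changes lose poly-logarithmic factors in the output size and in (B). It therefore suffices to find $k\rho^{-\epsilon}$ elements meeting $O(\rho^{1+\epsilon}q_V)$ nodes of each level, under the following assumptions:

1. $\Omega^*$ is uniform and $N_V(\Omega^*)=q_V$ for all $V$.
2. $k/q_V\ge\rho^{1-o(1)}$ for all $V$.
3. Each block has at most one element.

**Grids and pieces.** Fix a left order of $\Omega$ in which all left nodes are intervals, and likewise a right order. Let $A\subseteq\Omega$ be uniform. A *grid* on $A$ is given by powers of two $I,J\ge1$ with $IJ\le\rho^{\epsilon/2}|A|/k$. Cut $A$ as evenly as possible into $I$ *rows* along the left order and $J$ *columns* along the right order. A *cell* is the intersection of a row and a column.

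A left level $V$ is *free* if $N_V(A)\le I\rho q_V$. For right levels, use $J$ in place of $I$. Uniformity gives two facts, and their analogues for columns:

- A row meets at most $2+2KN_V(A)/I\le\rho^{1+\epsilon}q_V$ nodes of a free left level.
- A node of a non-free left level has at most $K|A|/(I\rho)$ elements of $A$, so it meets at most two rows.

A *piece* is a nonempty subset $Q$ of a cell such that $|Q|\le k$ and

$$N_V(Q)\le\rho^{1+\epsilon}q_V\,|Q|/k\qquad\text{for every non-free level }V.$$

To *inspect* a set $S\subseteq A$, we do the following for each grid. Refine the rows by a cut after every $kJ$ elements of $S$ in the left order. Refine the columns by a cut after every $kI$ elements of $S$ in the right order. In each refined cell take the elements of $S$, keeping only $k$ if there are more, and check whether they form a piece.

**Candidates.** For $R\subseteq A$, the *candidates* are the sets obtained from a singleton of $R$ by at most seven operations of the following kinds:

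- *Expand at $V$:* take all elements of $R$ in the nodes of $V$ that meet the current set, and pass to one of the parts of this set.
- *Restrict:* intersect the current set with one node, and pass to one of its parts.

There are polynomially many candidates.

**Procedure Collect**

While $\Omega\ne\emptyset$ do:

1. For each part $A$ of $\Omega$:

   (a) Set $R\leftarrow A$. Open an empty bin for each cell of each grid on $A$.

   (b) While inspecting some candidate of $R$ yields a piece, move the piece from $R$ to the bin of its cell. As soon as a bin has at least $k\rho^{-\epsilon}$ elements, return it, truncated to $k$ elements if necessary.

2. Replace $\Omega$ by the union of all bins opened in this round.

### 4.2 Analysis of the algorithm

**Lemma 4.2** *If no candidate of $R$ yields a piece, then $|R\cap\Omega^*|<k/(K(2+\log h))$.*

**Proof of Theorem 4.1.** A returned bin lies in one cell and is a disjoint union of pieces of total size at most $2k$. It therefore meets at most $2\rho^{1+\epsilon}q_V$ nodes of every level, free or not.

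Suppose nothing is returned. There are $O(\log^2h)$ grids on $A$, so their bins hold at most $O(\log^2h)\rho^{-\epsilon/2}|A|\le|A|/2$ elements. Hence $\Omega$ is empty after at most $1+\log h$ rounds. By Lemma 4.2, each round discards fewer than $k/(2+\log h)$ witness elements. This is a contradiction. □

The rest of this section proves Lemma 4.2. Suppose it fails, and let $R^*$ be the largest part of $R\cap\Omega^*$.

We write $\lg$ for $\log_\rho$. *All relations between logarithms below hold up to an additive $O(\log\log h/\log h)$.* We combine a bounded number of them and reach a contradiction with margin $\epsilon/4$.

Let $D_V(S)=\lg(|S|/N_V(S))$, and put

$$\kappa=\lg k,\qquad F=\lg(|A|/k),\qquad\delta_V=\lg(k/q_V),\qquad\gamma_V=D_V(A)-\delta_V .$$

Then $F\ge0$ and $\delta_V\ge1$. Since $R^*$ holds an inverse poly-logarithmic fraction of the uniform set $\Omega^*$, we have $D_V(R^*)=\delta_V$.

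A *state* is a candidate $S$ together with a nonempty uniform set $S^*\subseteq S\cap R^*$. Its parameters are

$$P=\kappa-\lg|S^*|,\quad f=\lg\frac{|S|}{|S^*|},\quad u_V=\delta_V-D_V(S^*),\quad e_V=D_V(S)-D_V(S^*).$$

Here $P$ measures how much of the witness is missing, and $f$ measures how diluted it is. The quantities $u_V$ and $e_V$ measure the same things inside one node. We have

$$0\le u_V\le P,\qquad\text{and}\qquad0\le e_W\le e_V\ \text{ if $W$ is below $V$.}\tag{1}$$

For the last inequality, consider a node of $V$ that meets $S^*$. It contains about $\rho^{D_V(S)-D_W(S)}$ nodes of $W$ meeting $S$. About $\rho^{D_V(S^*)-D_W(S^*)}$ of these meet $S^*$.

The same argument for $A$ and $R^*$ gives $0\le\gamma_W\le\gamma_V$. Let $a_L=\gamma_{Z_L}$ and $a_R=\gamma_{Z_R}$.

In a grid with $\rho^x$ rows, a left level is free when $\gamma_V\ge F-1-x$. So all levels would be free with $\lg I=(F-1-a_L)_+$ and $\lg J=(F-1-a_R)_+$. Every singleton would then be a piece, so this grid is not allowed. The two exponents must therefore sum to at least $F+\epsilon/2$. This forces both to be positive, and

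$$a_L+a_R\le F-2.\tag{2}$$

**Lemma 4.3** *Consider a state and numbers $x,y\ge0$ with $f-P\le x+y\le F$. Then one of the following exists:*

- *a left level $V$ with $\gamma_V\le F-1-x$ and $u_V\ge1+e_V-y+\epsilon/2$;*
- *a right level $V$ with $\gamma_V\le F-1-y$ and $u_V\ge1+e_V-x+\epsilon/2$.*

**Proof.** Round $\rho^x$ and $\rho^y$ up to powers of two $I$ and $J$. Note that $D_V(S)=\delta_V-u_V+e_V$. If the conclusion fails, every non-free left level satisfies

$$N_V(S)\le\rho^{1+\epsilon/2+o(1)}\,\frac{q_V|S|}{kJ},$$

and every non-free right level satisfies the same bound with $I$.

Consider the inspection of $S$ in this grid. A refined row has at most $kJ$ elements of $S$. By uniformity, these meet at most $2+KkJ\,N_V(S)/|S|\le\rho^{1+\epsilon}q_V$ nodes of a non-free left level. The same holds for columns. Hence a refined cell with at least $k$ elements of $S$ yields a piece.

Suppose there is no such cell. Since $\lg|S|=\kappa+f-P\le\kappa+x+y$, there are $I\rho^{o(1)}$ refined rows and $J\rho^{o(1)}$ refined columns. For a non-free left level $V$, summing over the refined cells $C$ gives

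$$\sum_CN_V(S\cap C)\le J\rho^{o(1)}\Big(2N_V(S)+\frac{|S|}{kJ}\Big)\le\rho^{1+\epsilon/2+o(1)}\,\frac{q_V|S|}k .$$

So the cells that violate the piece condition at $V$ hold only a $\rho^{-\epsilon/2+o(1)}$ fraction of $S$. Right levels are symmetric. There are constantly many levels, so some cell yields a piece, a contradiction. □

**Lemma 4.4** *Expanding a state at $V$ gives a state with $P'=P-u_V$ such that, for every $W$ equal to or below $V$,*

$$u'_W=0,\qquad e'_W\le\gamma_W,\qquad f'-e'_W\le f-e_V+\gamma_V-\gamma_W .$$

**Proof.** Let $T^*$ consist of all elements of $R^*$ in the nodes of $V$ that meet $S^*$. Then $\lg|T^*|=\lg N_V(S^*)+\delta_V$. Choose the part $S'$ of the expanded set that has the most elements of $T^*$, and let $S'^*$ be the largest part of $S'\cap T^*$. Since $|S'^*|\ge|T^*|/K^2$, we get $P'=P-u_V$.

The set $T^*$ is a union of intersections of $R^*$ with nodes of $W$. Hence $D_W(S'^*)=\delta_W$, which gives $u'_W=0$ and $e'_W\le\gamma_W$. Finally,

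$$\lg N_W(S')\le\lg N_V(S)+D_V(A)-D_W(A),\qquad\lg N_W(S'^*)=\lg N_V(S^*)+\delta_V-\delta_W .$$

Subtract these, and use $f-e_V=\lg N_V(S)-\lg N_V(S^*)$. □

For a state just expanded at a level $U$ on side $\sigma\in\{L,R\}$, define

$$g=f-e_U,\qquad\bar g=f-e_{Z_\sigma},\qquad\Psi=\max\{g+P,\ \bar g\}-2 .$$

A *$(\pi,\varphi)$-star* on side $\sigma$ is a state contained in one node of $Z_\sigma$, with $\lg|S^*|\ge1-\pi$ and $f\le\varphi$.

**Lemma 4.5** *Suppose a state was just expanded at $U$ and has $P\le1$. Then $\Psi\ge\epsilon/4$, and one restriction gives a $(P,\Psi)$-star on the side opposite to $U$.*

**Proof.** Say $U$ is a left level. Put

$$x_0=1+e_{Z_R}-P+\epsilon/4,\qquad y_0=1+\min\{e_{Z_L},\,e_U-P\}.$$

Both are nonnegative. For $x\le x_0$ and $y\le y_0$, no level satisfies the conclusion of Lemma 4.3. For the levels equal to or below $U$, this is because $u_V=0$ and $e_V\ge e_{Z_L}$. For all other levels it follows from $u_V\le P$ and the monotonicity in (1).

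Since $(f-P)_+\le F$, we conclude that $f-P\ge x_0+y_0$. This rearranges to $e_{Z_R}+\epsilon/4\le\Psi$.

Now restrict to a node of $Z_R$ that meets $S^*$. The logarithm of its number of elements of $S^*$ is $\delta_{Z_R}-u_{Z_R}\ge1-P$. After passing to parts, the new value of $f$ is at most $e_{Z_R}$. □

So it suffices to reach an expanded state with $P\le1$ and $\Psi\le0$. We call such a state *impossible*.

**Lemma 4.6** *Take a left $(\pi,\varphi)$-star with $\varphi\le1$, and any $\xi,y\in[0,1]$. Two expansions give one of the following:*

*(a) a state expanded on the left, with $P\le\kappa-3+\pi+y$, $\ g\le\varphi+a_R$ and $\bar g\le\varphi+F-1-\xi-a_L$;*

*(b) a state expanded on the right, with $P\le\kappa-3+\pi+\xi$, $\ g\le\varphi$ and $\bar g\le\varphi+F-1-y-a_R$.*

*The same holds with the sides exchanged.*

**Proof.** Blocks have at most one element, so the star has $e_{Z_R}=0$ and $u_{Z_R}=\delta_{Z_R}\ge1$. Expand at $Z_R$, and let $b\le a_R$ be the new value of $e_{Z_R}$. The new state has

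$$P\le\kappa-2+\pi,\qquad g=\bar g=f-b\le\varphi.\tag{3}$$

If $P\le1$, this state is impossible. So $P>1$ and $f-P\le b$.

Apply Lemma 4.3 with $x=b+\xi$ and the given $y$. This is allowed because $x+y\le F$ by (2). A left level supplied by the lemma has $u_V\ge1-y$ and $\gamma_V\le F-1-b-\xi$. A right level has $e_V\ge b$, and hence $u_V\ge1-\xi$, together with $\gamma_V\le F-1-y$. Expand at $V$ and apply Lemma 4.4. □

**Proof of Lemma 4.2.** By symmetry assume $a_L\le a_R$. Expanding a singleton of $R^*$ at $Z_L$ gives a left $(0,a_L)$-star. From it we derive an impossible state in each of three cases, within the limit of seven operations.

*Case 1: $\kappa\le3$.* Expand at $Z_R$. As in (3), $P\le\kappa-2\le1$ and $g=\bar g\le a_L$. By (2),

$$\Psi\le a_L+\kappa-4\le(F+2\kappa-10)/2,$$

which is negative under either (A) or (B).

In the remaining cases $F\le11/3$, so $a_L\le5/6$ and Lemma 4.6 applies.

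*Case 2: $3<\kappa\le4$.* Put $\theta=\kappa-3$ and $\zeta=F-3$, so that $a_L+a_R\le\zeta+1$. Under (A) we have $\zeta+\theta\le2/3$, and under (B) we have $\zeta\le0$.

Apply Lemma 4.6 with $\xi=\zeta_+$ and $y=(\zeta+a_L-a_R)_+$. Both outcomes have $P\le\theta+\zeta_+\le1$ and $\bar g\le2$. Outcome (b) has $g+P\le2$. Outcome (a) has

$$g+P\le a_L+a_R+\theta+y\le\max\{\zeta+\theta+1,\ 2a_L+\zeta+\theta\}.$$

This is at most $2$ under (B). It is also at most $2$ under (A) if $a_L\le2/3$.

It remains to treat (A) with $a_L>2/3$. Then $\zeta>1/3$, $\theta<1/3$ and $a_L+a_R\le5/3$. Return to the first star and use $\xi=y=1/3-\theta$ instead.

Take a $(\pi,\varphi)$-star on either side with $\pi\le1/3$ and $\varphi\le1$. Lemma 4.6 gives a state with

$$P\le\pi+\tfrac13\le\tfrac23,\qquad g\le\varphi+\tfrac53-a_L,\qquad\bar g\le\varphi+\tfrac73-a_L .$$

Thus $\Psi\le\varphi+1/3-a_L$. By Lemma 4.5, the first application yields a $(1/3,1/3)$-star. A second application gives $\Psi\le2/3-a_L<0$.

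*Case 3: $\kappa>4$.* Now (A) holds. Put $\theta=\kappa-4$ and $M=F-2$. Then $a_L+a_R\le M\le2/3-\theta$ and $a_L\le1/3$.

Apply Lemma 4.6 with $\xi=y=1/3$. We get a state expanded at a level $U$ on some side $\sigma$. Writing $\bar\sigma$ for the other side,

$$P\le\theta+\tfrac43,\qquad g\le a_L+a_{\bar\sigma}\le\tfrac23,\qquad\bar g\le a_L+M+\tfrac23-a_\sigma\le\tfrac43 .$$

If $P\le1$ this state is impossible, so $P>1$. Also $f=\bar g+e_{Z_\sigma}\le a_L+M+2/3$.

Let $\alpha=(a_R-1/3)_+$ and $\beta=\min\{e_U,\,1+e_{Z_\sigma}\}$. Then

$$a_L+\alpha\le\tfrac13,\qquad\theta+\alpha\le\tfrac23,\qquad\alpha+\beta\le F,\qquad f-\beta=\max\{g,\bar g-1\}<P .$$

So Lemma 4.3 applies, with $(x,y)=(\alpha,\beta)$ if $\sigma=L$ and $(x,y)=(\beta,\alpha)$ if $\sigma=R$. Expand at the level $V$ that it supplies.

If $V$ is on side $\bar\sigma$, then $u_V\ge1-\alpha$ and $\gamma_V\le M+1-\beta$. The new state has $P'\le\theta+1/3+\alpha\le1$, and

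$$g'+P'\le a_L+\alpha+M+\theta+1\le2,\qquad\bar g'\le(f-\beta-a_{\bar\sigma})+M+1\le\tfrac13+\tfrac53=2 .$$

If $V$ is on side $\sigma$, then $u_V\ge1+e_V-\beta+\epsilon/2\ge\epsilon/2$, so $V$ is above $U$. Hence $e_V\ge e_U\ge\beta$ and $u_V\ge1$. The new state has $P'\le1$ and $g'\le g\le2/3$, and

$$\bar g'\le g+M+1-\alpha-a_\sigma\le a_R-\alpha+\tfrac53\le2 .$$

In both situations the new state is impossible. □

## 5 A Lower Bound for Low-Degree Tests

### 5.1 The instances

Fix a rational $\lambda\in(0,1]$ and a small rational $\eta>0$. Put

$$t=\lambda/2,\qquad u=1-t,\qquad a=u/\lambda,\qquad J=\lceil(3/2+a)/\eta\rceil .$$

Let $\rho\to\infty$ through values for which all sizes below are integers.

A *structure* has a left side and a right side, each with $\nu$ *hubs*. Each left hub is *linked* to each right hub independently with probability $p$. Every hub has $T=\rho^t$ *ports*. Every port has an independent uniform *address* in $[N_0]\times[N_1]\times\dots\times[N_J]$. We use two sizes of structure.

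| | $\nu$ | $p$ | $N_0$ | $N_j$ for $j\ge1$ |
|---|---|---|---|---|
| large | $\rho^{(1+\lambda)(2+a)}$ | $\rho^{-2(1+\lambda)}$ | $\rho^{\lambda+2\eta}$ | $\rho^{(1+\lambda)\eta}$ |
| small | $\rho^{\lambda(2+a)}$ | $\rho^{-2\lambda-\eta}$ | $\rho^{\lambda+2\eta}$ | $\rho^{\lambda\eta}$ |

On each side, the possible address prefixes form a tree. Level $j$ consists of the prefixes with $j+1$ symbols. It has $Q_j=\rho^{\lambda+2\eta+\lambda j\eta}$ vertices in the small structure and $M_j=\rho^{j\eta}Q_j$ in the large one. The small structure has $\rho^{2\lambda+1}$ ports on each side.

A large structure defines a Steiner $k$-forest instance as follows.

- The graph consists of the two prefix trees with a common root. Each port is a leaf attached to its address.
- The edge above a vertex of level $j$ costs $1/Q_j$. The edge above a port costs $\rho^{-2\lambda-1}$.
- For each link, all $T^2$ pairs consisting of one port of each of its two hubs are demand pairs.
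- The target is $k=\frac12\rho^{2\lambda+2-\eta}$.

Let $\mathbb Q$ be the resulting distribution. With high probability,

$$h=\Theta(\rho^{3+2\lambda+2/\lambda}),\qquad n=\Theta(\rho^{5/2+2\lambda+1/\lambda}).\tag{4}$$

To define $\mathbb P$, fix a small structure $\Sigma$ with at least half the expected number of links, and hence at least $k$ demand pairs. It is chosen in Lemma 5.2. A random *placement* $\omega$ of $\Sigma$ consists of these independent uniform choices:

- an injection of its hubs into the large hubs on each side;
- for each of its hubs, a bijection from its ports to the ports of the image;
- for each non-root vertex of its prefix trees, a symbol from the large alphabet of that level.

An address of $\Sigma$ is mapped to the sequence of symbols along its path.

To sample from $\mathbb P$, draw a large structure, insert the images of the links of $\Sigma$, and give the images of its ports their image addresses. The inserted pairs use at most $Q_j$ vertices of level $j$ on each side, so they cost at most $2(J+2)=O(1)$. The estimates (4) still hold.

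### 5.2 The cost of a random instance

**Lemma 5.1** *Under $\mathbb Q$, with high probability, connecting any $k/2$ pairs costs more than $\rho^{1-5\eta}$.*

**Proof.** A binomial variable with mean $\mu$ exceeds $6\mu+z$ with probability at most $2^{-z}$. By union bounds, the following statements and their mirror images hold with high probability.

(i) Every hub has $O(\rho^{a+u})$ links.

(ii) Any sets $A$ of left hubs and $W$ of right hubs span $O(\rho^{-2-2\lambda}|A||W|+(|A|+|W|)\log\rho)$ links.

(iii) Let $W$ be a set of right hubs. Let $\Pi$ be either the set of ports of $W$ or the set of ports of the neighbors of $W$. For any set $C$ of level-$j$ vertices on the side of $\Pi$, the number of ports of $\Pi$ below $C$ is $O(|\Pi||C|/M_j+(|W|+|C|)\log\rho)$.

For (iii), condition on the links. Then $W$ determines $\Pi$, and there are $\rho^{O(|W|+|C|)}$ choices of $W$ and $C$ of given sizes.

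Suppose $k/2$ pairs cost at most $\rho^{1-5\eta}$. As before, we write $\lg=\log_\rho$ and ignore $o(1)$ terms. The solution uses at most $\rho^{2\lambda+2-5\eta}$ ports. The set $C$ of level-$j$ vertices that it uses on either side satisfies, with $\phi=j\eta$,

$$\lg|C|\le1+\lambda+\lambda\phi-3\eta,\qquad\lg(|C|/M_j)\le1-\phi-5\eta.\tag{5}$$

Group the hubs by their number of used ports, to within a factor of two. Some left group $A$ and right group $W$ carry $\rho^{2\lambda+2-\eta-o(1)}$ of the pairs. Remove the hubs with no neighbor in the other group.

Let the hubs of $A$ and $W$ have about $\rho^\sigma$ and $\rho^\tau$ used ports respectively. Put $\Lambda=\lg|A|+\sigma$ and $\Lambda'=\lg|W|+\tau$. Both are at most $2\lambda+2-5\eta$. By (ii),

$$2\lambda+2-\eta\le\max\{\Lambda+\Lambda'-2-2\lambda,\ \ \Lambda+\tau,\ \ \Lambda'+\sigma\}.$$

The first term is too small, so by symmetry we may assume that the second is large enough. With $y=t-\tau\in[0,1/2]$, this gives

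$$\tau\ge4\eta,\qquad\Lambda\ge2\lambda+1+u+y-\eta.\tag{6}$$

Apply (iii) to the ports of $W$, at the first level with $\phi\ge1+y$. By (5), the term $|\Pi||C|/M_j$ has exponent at most $\Lambda'-5\eta$. By (6), the term $|W|$ has exponent at most $\Lambda'-4\eta$. The used ports must therefore be accounted for by $|C|$, and

$$\Lambda'\le1+2\lambda+\lambda y-2\eta.\tag{7}$$

Now let $\Pi$ be the set of ports of the neighbors of $W$. It contains the used ports of $A$. By (i), (6) and (7),

$$\lg|\Pi|\le\Lambda'+y+a+u\le\Lambda+a+\lambda y-\eta .$$

Apply (iii) at the first level with $\phi\ge1+a+y$. Using $\lambda\le1$ and $\lambda a=u$, its three terms satisfy

$$\lg\frac{|\Pi||C|}{M_j}\le\Lambda-6\eta,\qquad\lg|W|\le\Lambda-\eta,\qquad\lg|C|\le1+2\lambda+u+\lambda y-2\eta\le\Lambda-\eta .$$

But about $\rho^\Lambda$ ports of $\Pi$ lie below $C$. This is a contradiction. □

### 5.3 Indistinguishability

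The *coordinates* of a large structure are its link indicators and its port addresses. They are independent under $\mathbb Q$. Each entry of the two adjacency matrices depends on at most one coordinate. So a polynomial of degree $D$ is a sum of functions of at most $D$ coordinates each.

As in [10], we must exclude rare, overly dense configurations from the planted structure. We do this through the choice of $\Sigma$.

**Lemma 5.2** *There are a constant $\delta>0$ and a choice of $\Sigma$ for which $\mathbb P$ and $\mathbb Q$ are $\rho^\delta$-indistinguishable.*

**Proof.** Let $D=\rho^\delta$. Below, $\nu$, $p$ and $N_j$ denote the large parameters.

Given $\omega$, the likelihood ratio with respect to $\mathbb Q$ is a product $\prod_iL_{\omega,i}$ over the coordinates. Expand it into the terms $\prod_{i\in X}(L_{\omega,i}-1)$, which are orthogonal for different sets $X$. By Cauchy–Schwarz, it suffices to prove that

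$$\Delta:=\sum_{1\le|X|\le D}\mathbf E_{\omega,\omega'}\prod_{i\in X}\big(\mathbf E_{\mathbb Q}[L_{\omega,i}L_{\omega',i}]-1\big)=o(1),$$

where $\omega$ and $\omega'$ are independent placements. A factor is zero unless both placements overwrite coordinate $i$. In that case it equals $1/p-1$ for a link, and $M_J\mathbf 1[\text{the two addresses agree}]-1$ for a port.

A *pattern* $\pi$ is a sequence of $r\le D$ distinct links and ports of $\Sigma$, with $r\ge1$. Suppose it has $m$ links and $s$ ports, and involves $b$ hubs. Let its ports lie below $n_j$ distinct vertices of level $j$. Define

$$\mu(\pi)=\nu^b\,T^s\,p^m\prod_{j=0}^JN_j^{\,n_j-s}.$$

Call $\pi$ *relevant* if none of its ports is its only port below a vertex of level $0$.

*Bounding $\Delta$.* A nonzero term of $\Delta$ comes from two patterns $\pi,\pi'$ that $\omega,\omega'$ map to the same sequence of coordinates. They must have the same $m$, $s$ and $b$. For small $\delta$, the probability that their images coincide is at most $(2/\nu)^b(2/T)^s$. This event is independent of the random symbols.

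If either pattern is not relevant, one image address is uniform and independent of all the others. The product of the port factors then has mean zero.

Otherwise, expand this product over the subsets $Y$ of the $s$ port positions. At level $j$, agreement of the addresses in $Y$ is a system of equalities between independent symbols. These equalities are the edges of a bipartite multigraph, and they all hold with probability $N_j^{-\mathrm{rank}_j(Y)}$. Here the rank is the size of a spanning forest.

The quantity $|Y|-\mathrm{rank}_j(Y)$ is monotone in $Y$. For the full set, the rank is at least $\max\{n_j,n'_j\}$. So the mean of the product is at most $2^s\prod_jN_j^{\,s-(n_j+n'_j)/2}$ in absolute value.

Since $b+2s\le3r$, the pair $\pi,\pi'$ contributes at most $8^r(\mu(\pi)\mu(\pi'))^{-1/2}$. Therefore

$$\Delta\le\Big(\sum_{\pi\text{ relevant}}3^{r(\pi)}\mu(\pi)^{-1/2}\Big)^2.\tag{8}$$

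*Choosing $\Sigma$.* Let $\Sigma$ be a random small structure. The *shape* of a pattern records the type and side of each entry, and which hubs and prefix vertices coincide. The shape determines $\mu$. There are at most $(3D)^{(J+4)r}$ shapes of length $r$.

For a given shape, put

$$\Gamma=T^sN_0^{\,n_0-s},\qquad\Xi=\rho^{(2+a)b-2m-\eta\sum_{j\ge1}(s-n_j)} .$$

Then $\mu=\Gamma\,\Xi^{1+\lambda}$. The expected number of patterns of this shape in $\Sigma$ is at most $\Gamma\,\Xi^\lambda\rho^{-\eta m}$.

A relevant shape has $n_0\le s/2$. Since $N_0=T^2\rho^{2\eta}$, this gives $\Gamma\le\rho^{-\eta s}$. With $\gamma=\lambda/(1+\lambda)\le1/2$, the expected number is therefore at most

$$\mu^\gamma\,\Gamma^{1-\gamma}\rho^{-\eta m}\le\mu^\gamma\rho^{-\eta r/2}.$$

Choose $\delta$ so that $(3D)^{J+5}\le\rho^{\eta/4}$, and sum over the shapes. The expected number of relevant patterns with $\mu<1$ is $o(1)$. The relevant patterns with $\mu\ge1$ contribute $o(1)$ in expectation to the sum in (8), because $\mu^{\gamma-1/2}\le1$.

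By Markov's inequality, with high probability $\Sigma$ gives $\Delta=o(1)$. With high probability it also has at least half the expected number of links. Fix such a $\Sigma$. □

**Proof of Theorem 1.4.** Combine Lemmas 5.1 and 5.2 with $\eta$ small. For $\lambda=1$, (4) gives $h=\Theta(\rho^7)$, and $k=\frac12\rho^{4-\eta}$. For $\lambda=7/10$, (4) gives $n=\Theta(\rho^{373/70})$, and $70/373>0.187$. □

## 6 Discussion and Future Work

Our upper and lower exponents agree for the relaxed problem of Theorem 1.3 at $k=h^{4/7}$. For $k$-MC-BB itself we have not closed the gap between $1/7$ and $3/20$. We conjecture that $1/7$ is the right value. The analysis in Section 4.2 retains only a few parameters of the current neighborhood, and comparing several neighborhoods at the same level may give more.

In terms of $n$, the exponent in Section 5 tends to $2/(5+4\sqrt2)$ as $\lambda\to1/\sqrt2$ and $\eta\to0$. It would be interesting to find an algorithm for Steiner $k$-forest with this exponent.

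Theorem 1.4 does not rule out arbitrary polynomial time algorithms. A reduction from the Dense versus Random conjectures of [7, 8] would be stronger evidence. The difficulty is that each of our hubs has polynomially many independent addresses, while those conjectures concern constant arity.

Finally, Lemma 3.1 relies on the costs being on edges. We leave the version with node costs open.
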